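# One Payment Rule Makes Every Pure Sequential Equilibrium of Content Production and Sharing Efficient for Smooth Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and van der Schaar showed that a suitable price leads identical peers on a complete peer-to-peer (P2P) network to produce and share content efficiently. Their later extension to heterogeneous peers requires the designer to know the utilities and guarantees only that some equilibrium is efficient. We give a single payment rule that works on every network and for all continuously differentiable concave utilities with separable upload costs. Peers announce three numbers per link when they share, production stays hidden, and no action is enforced. With equilibria taken in pure strategies, we show that 1) the sequential equilibrium outcomes under this rule are exactly the efficient allocations, and their payoffs lie in the core; 2) the rule is continuous, lets each peer opt out at no charge, and balances the budget at every action profile when there are at least three peers; 3) on some networks of $N$ identical peers, all linear prices that support an efficient sequential equilibrium also support one with less than $2/\sqrt N$ of the optimal welfare; and 4) when costs are linear and known and benefits depend only on total consumption, one number per peer suffices for efficiency without a deficit, whereas schemes without messages can fail.

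**Index Terms:** Full implementation, game theory, Lindahl prices, peer-to-peer networks, pricing schemes.

## I. Introduction

A peer that produces content and offers it to others bears the costs of production and upload, while much of the benefit goes elsewhere. Park and van der Schaar [1] modeled this conflict as the three-stage content production and sharing (CPS) game and showed that selfish peers share nothing. Their central positive result is that incentives restore cooperation. In particular, for identical peers on a complete network, one budget-balanced price makes the sequential equilibrium outcome efficient and gives the peers a payoff in the core [1, Prop. 6]. They left heterogeneous peers to future work.

Several later works relax these assumptions. [2] allows heterogeneous peers and general topologies, and shows that each efficient allocation is a Nash equilibrium outcome under some link-dependent linear prices. These prices depend on the utilities, and other equilibria are not excluded. [3] supports the optimum as an equilibrium when identical users choose links and value diverse content. [4] studies reciprocal exchange without money, and obtains Pareto optimality within the exchange game rather than maximal total welfare.

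Implementation theory offers mechanisms that need no knowledge of utilities. Those of Hurwicz [5] and Walker [6] have Lindahl allocations as their Nash equilibrium outcomes. Sharma and Teneketzis [7] give a budget-balanced version for networks, and [8] applies a mechanism of this kind to data contribution. These mechanisms select the allocation from the messages. The multi-stage mechanisms of Moore and Repullo [9], Varian [10] and Bochet [11] also collect announcements before the allocation is determined. Van Essen and Walker [12] protect participants out of equilibrium, but obtain Lindahl allocations at *strong* Nash equilibria. The CPS game differs because content is produced privately before anything is announced. We show that this timing rules out Nash implementation when costs are unknown.

Our main result, Proposition 5, keeps the timing of [1] and removes three assumptions of [1, Prop. 6]: identical peers, a complete network, and a designer who knows the costs. For smooth concave utilities with separable upload costs, pure sequential equilibria exist, and all of them are efficient with payoffs in the core. In the setting of [1], they reproduce the price and the payoffs found there. The only addition to the game is a message sent together with the sharing level, and we prove that messages cannot be avoided in general. Table I compares the schemes.

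**Table I.** Payment schemes for the CPS game. NE and SE denote pure Nash and sequential equilibrium. The utility models are defined in Section II.

| Scheme | Utilities; network | Designer knows | Messages | Efficient at | Budget |
|---|---|---|---|---|---|
| Uniform price [1] | identical; complete | costs | none | SE | balanced |
| Link prices [2] | heterogeneous; any | utilities | none | some NE (cf. Prop. 2) | balanced |
| Order scheme (Prop. 5) | general model; any | no utility data | three per link | every SE | balanced if $N\ge3$ |
| One-bid scheme (Prop. 6) | volume model; any | costs | one per peer | every NE | no deficit |

The construction draws on known ideas. Paying an agent at a price announced by another, fining disagreement, and handing the remainder to third parties come from [5], [6], [10]. Selling a quantity forward reduces market power [13], and rewarding only the increment over a reference point is a principle of regulation without cost information [14]. Our contribution is a rule that combines these ideas so that hidden production, binding capacities and free exit create no inefficient pure sequential equilibrium.

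Section II states the model, and Section III describes efficient allocations. Section IV proves three limits on payment schemes, and Section V presents the two new schemes. Section VI gives an example, and Section VII concludes. The longer proofs are in the Appendix.

## II. Model

There is a set $\mathcal N$ of $N\ge2$ peers and a set $\mathcal L$ of directed links. A link $(i,j)$, with $i\ne j$, allows peer $i$ to download from peer $j$. The *sources* of $i$ are $\mathcal I_i=\{j:(i,j)\in\mathcal L\}$, and the *customers* of $j$ are $\mathcal O_j=\{i:(i,j)\in\mathcal L\}$. Peers move simultaneously within each stage.

- *Stage One (Production):* Peer $i$ chooses $x_i\ge0$, which nobody else observes.
- *Stage Two (Sharing):* Peer $i$ chooses $y_i\in[0,x_i]$, which then becomes public.
- *Stage Three (Transfer):* Peer $i$ downloads $z_{ij}\in[0,y_j]$ from each source $j$.

Write $\mathbf z_i=(z_{ij})_{j\in\mathcal I_i}$ and $\mathbf z^i=(z_{ki})_{k\in\mathcal O_i}$ for the downloads and uploads of peer $i$, and $d_i$ and $u_i$ for their sums. In the **general model**, the utility of peer $i$ is

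$$v_i=g_i(x_i,\mathbf z_i)-h_i(\mathbf z^i).$$

Here $g_i$ is concave, $h_i$ is convex, and both are continuously differentiable on the closed nonnegative orthant. Following [1], we call an allocation $(\mathbf x,\mathbf y,\mathbf Z)$ Pareto efficient (PE) if it maximizes the social welfare $\Pi=\sum_i v_i$. We assume that a PE allocation exists.

The **volume model** is the special case

$$v_i=f_i(c_i)-\kappa_ix_i-\delta_id_i-\sigma_iu_i,\qquad c_i=x_i+d_i,$$

with positive cost parameters. Each benefit function $f_i$ is twice continuously differentiable, with $f_i(0)=0$, $f_i'>0$, $f_i''<0$ on $(0,\infty)$, $\kappa_i<f_i'(0)<\infty$, and $f_i'(c)\to0$ as $c\to\infty$. These conditions guarantee a PE allocation. Let $\tau_{ij}=\delta_i+\sigma_j$, $f_i^*(\alpha)=\sup_{c\ge0}\{f_i(c)-\alpha c\}$, and $s^+=\max\{s,0\}$. The model of [1] is the volume model with identical peers, a complete network, and $\kappa>\delta+\sigma$.

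A *payment scheme* may let peers send public messages in stage two. It pays peer $i$ an amount $t_i$ that depends on $\mathbf y$, $\mathbf Z$ and the messages, so that the payoff is $v_i+t_i$. The scheme is *budget-balanced* if $\sum_it_i=0$ at every action profile. It has *no deficit* if $\sum_it_i\le0$ at every action profile.

All strategies in this paper are pure. We write NE for Nash equilibrium. As in [1], a sequential equilibrium (SE) requires each peer's continuation strategy to be optimal at each of its information sets. In the first two stages a peer has observed nothing about the others and believes that they follow their strategies. In every scheme whose SE we analyze, optimal downloads do not depend on beliefs, so we leave stage-three beliefs unspecified.

## III. Cooperative Schemes

Let $v(\mathcal S)$ be the supremum of the total utility of a coalition $\mathcal S$ that uses only its internal links. A payoff vector is in the *core* if it sums to $v(\mathcal N)$ and gives each $\mathcal S$ at least $v(\mathcal S)$. The condition for $\mathcal S=\{i\}$ is the *participation constraint* of peer $i$.

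For a given allocation, define the prices $p_{ij}=\partial g_i/\partial z_{ij}$ and the quantity

$$D_j(x',\mathbf w)=\frac{\partial g_j}{\partial x_j}(x'-x_j)+\sum_{i\in\mathcal O_j}\Big(p_{ij}-\frac{\partial h_j}{\partial z_{ij}}\Big)(w_i-z_{ij}),$$

with all derivatives evaluated at that allocation. The payoff of peer $j$ at these fixed prices is

$$\Lambda_j(x',\mathbf z',\mathbf w)=g_j(x',\mathbf z')-h_j(\mathbf w)-\sum_{k\in\mathcal I_j}p_{jk}z'_k+\sum_{i\in\mathcal O_j}p_{ij}w_i .$$

Let $\mathcal K_j=\{(x',\mathbf w):x'\ge0,\ 0\le w_i\le x'\text{ for all }i\in\mathcal O_j\}$. The next statement is the classical Lindahl argument [15], whose pricing part underlies [2]. We include it for completeness.

**Proposition 1.** *In the general model, an allocation is PE if and only if $D_j\le0$ on $\mathcal K_j$ for every $j$. In that case $(x_j,\mathbf z_j,\mathbf z^j)$ maximizes $\Lambda_j$ over $(x',\mathbf w)\in\mathcal K_j$ and $\mathbf z'\ge0$, and the maximum values $\pi_j$ form a vector in the core.*

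*Proof.* Welfare is concave and does not depend on $\mathbf y$. The feasible pairs $(\mathbf x,\mathbf Z)$ form the product of the cones $\mathcal K_j$, and $D_j$ is the directional derivative of welfare in the $j$th factor. This proves the first claim.

At the allocation, the concave function $\Lambda_j$ has zero gradient in $\mathbf z'$ and directional derivative $D_j$ in the other variables, so it is maximized there. Payments on internal links cancel within a coalition. Hence $v(\mathcal S)\le\sum_{j\in\mathcal S}\pi_j$, with equality for $\mathcal S=\mathcal N$. ∎

At a PE allocation we call $p_{ij}$ the *Lindahl prices* and $\pi_j$ the *Lindahl payoffs*. In the volume model, strict concavity makes $c_i$, and hence $\mu_i=f_i'(c_i)$, the same at all PE allocations. The condition of Proposition 1 becomes

$$\begin{gathered}\mu_j+\sum_{i\in\mathcal O_j}(\mu_i-\tau_{ij})^+\le\kappa_j,\quad\text{with equality if }x_j>0,\\ z_{ij}=x_j\ \text{ if }\mu_i>\tau_{ij},\qquad z_{ij}=0\ \text{ if }\mu_i<\tau_{ij}.\end{gathered}\tag{1}$$

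It follows that $p_{ij}=\mu_i-\delta_i$ and $\pi_i=f_i^*(\mu_i)$. In the model of [1], $\mu_i=\beta=[\kappa+(N-1)(\delta+\sigma)]/N$. The Lindahl price is then the optimal price $p^*=[\kappa+(N-1)\sigma-\delta]/N$ of [1], and $\pi_i$ is the Shapley value $f^*(\beta)$.

*Remark.* The conclusion of [1] anticipates that the coalitional game stays convex with heterogeneous peers. This fails when production costs differ. Take three completely connected peers with common $\delta$ and $\sigma$. Let $\kappa_1=\kappa_2=\kappa$, $\kappa_3>\kappa+\delta+\sigma$ and $f_1,f_2\le\eta$, and put $G=f_3^*(\kappa+\delta+\sigma)-f_3^*(\kappa_3)>0$.

Then $v(\{1,3\})$, $v(\{2,3\})$ and $v(\mathcal N)$ all lie between $v(\{3\})+G$ and $v(\{3\})+G+2\eta$. Peer 2 thus adds at least $G$ to $\{3\}$ and at most $2\eta$ to $\{1,3\}$. Its Shapley value is at least $G/6$, while the core gives it at most $2\eta$. For small $\eta$, the game is not convex and the Shapley value is outside the core. We therefore aim at Lindahl payoffs.

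The example also shows why payments are needed. If peers 1 and 2 have nonnegative utility, then $x_1+x_2\le2\eta/\kappa$, and so $\Pi\le v(\{3\})+2\eta(1+\kappa_3/\kappa)$. For small $\eta$, no PE allocation meets the participation constraints without payments.

## IV. Limits of Payment Schemes

A *linear scheme* fixes a price for each link and has the downloader pay the uploader that price per unit. This is the instrument of [1] and [2]. On incomplete networks it can fail even if peers are identical and the designer knows everything.

**Proposition 2.** *Let $N=n^2$ with $n\ge2$, and let $\kappa>\delta+\sigma$. There is an instance of the volume model with $N$ identical peers and these costs such that*

*(i) some linear scheme has an SE with a PE outcome, and*

*(ii) every such linear scheme also has an SE whose welfare is less than $2/\sqrt N$ times the optimum.*

In the bad equilibrium, one peer satisfies the whole demand of its neighbors, which deprives all other producers of customers. The pattern resembles the specialized equilibria of [16].

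The price $p^*$ does not depend on the benefit function. With heterogeneous benefits, no scheme without messages can keep this feature once a single connection is removed, even if the scheme is nonlinear.

**Proposition 3.** *Let $N\ge3$, and let all pairs of peers except $\{1,2\}$ be linked in both directions. Fix common costs with $\kappa>\delta+\sigma$ and a payment scheme without messages. There are benefit functions for which the PE allocation of the volume model is unique and, at that allocation, the scheme runs a deficit or violates a participation constraint.*

When costs are unknown, messages alone are not enough either.

**Proposition 4.** *In the model of [1], fix a payment scheme with arbitrary stage-two messages. If a strategy profile is an NE with a PE outcome for download cost $\delta$, then it is an NE with an inefficient outcome for every download cost $\delta'\in(0,\delta)$.*

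*Proof.* The change of cost adds $(\delta-\delta')d_i$ to the payoff of peer $i$. By (1), $d_i=\sum_{j\ne i}y_j$ at the outcome. No deviation by $i$ can raise $d_i$, because the others choose their sharing levels before observing anything. The profile therefore remains an NE. Its outcome is no longer PE, since efficiency requires $f'(c_i)=\beta$ and $\beta$ has changed. ∎

This is a form of the boundary problem in implementation theory [11]. It shows that the Nash guarantees of [5]–[7] cannot be carried into the CPS game, so a scheme that does not know the costs has to rely on a refinement such as sequential rationality.

## V. Payment Schemes

### A. Unknown Utilities

The **order scheme** has one parameter $\varepsilon>0$, whose value is arbitrary. In stage two, three numbers are announced for each link $(i,j)$. The uploader $j$ announces an *ask* $a_{ij}\in\mathbb R$. The downloader $i$ announces a *bid* $b_{ij}\in\mathbb R$ and an *order* $q_{ij}\ge0$. The order does not restrict what $i$ may download. Define the link tariff and the available part of the order by

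$$T_{ij}(z)=a_{ij}z+\varepsilon(z-q_{ij})^2,\qquad r_{ij}=\min\{q_{ij},y_j\}.$$

The downloader is charged $P_{ij}$ and the uploader receives $R_{ij}$, where

$$\begin{aligned}P_{ij}&=T_{ij}(z_{ij})+|a_{ij}-b_{ij}|\,q_{ij},\\ R_{ij}&=b_{ij}r_{ij}+T_{ij}(z_{ij})-T_{ij}(r_{ij}).\end{aligned}\tag{2}$$

Thus the uploader is paid the downloader's bid on the available order, and its own ask applies only to departures from that quantity. The remainder is

$$E_{ij}=P_{ij}-R_{ij}=|a_{ij}-b_{ij}|q_{ij}+(a_{ij}-b_{ij})r_{ij}+\varepsilon(r_{ij}-q_{ij})^2\ge0.\tag{3}$$

If $N\ge3$, it is rebated in equal parts to the $N-2$ peers other than $i$ and $j$. If $N=2$, it is withheld. Payments are continuous in all actions, and the same rule applies to every link.

**Proposition 5 (main result).** *For every network and all utilities in the general model, the order scheme has the following properties.*

*(i) It is budget-balanced if $N\ge3$. If $N=2$, it has no deficit and payments sum to zero at every SE outcome.*

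*(ii) A peer that shares, orders and downloads nothing receives $t_i\ge0$, whatever the others do.*

*(iii) An allocation is the outcome of a pure SE if and only if it is PE. In particular, a pure SE exists.*

*(iv) At every pure SE outcome, $P_{ij}=R_{ij}=p_{ij}z_{ij}$ on each link. The payoffs are the Lindahl payoffs and lie in the core.*

The reason is as follows. A downloader avoids surcharges only by ordering what it will download and bidding what it will be asked. The uploader's revenue on existing sales is then fixed by the bids, so it can cut an ask to sell more without losing revenue on those sales. It can also produce more and sell the addition at each customer's marginal benefit. To first order, it captures any available gain in welfare, and no inefficient allocation survives. Finally, (3) does not involve $\mathbf Z$, so the recipients of a rebate cannot influence it.

On the networks of Proposition 2, the order scheme therefore raises the welfare of the worst pure SE by a factor exceeding $\sqrt N/2$, compared with any linear prices that support an efficient SE.

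### B. Known Costs

Suppose now that the volume model holds and that the designer knows the links and costs but not the benefits. This is the information needed to compute $p^*$ in [1]. In the **one-bid scheme**, peer $i$ announces a single number $b_i\in\mathbb R$ in stage two. Define

$$\rho_j=\kappa_j-\sum_{i\in\mathcal O_j}(b_i-\tau_{ij})^+,\qquad m_j=b_j-\rho_j,\qquad Y_i=y_i+\sum_{j\in\mathcal I_i}y_j,$$

$$\alpha_i=\min\Big(\{\rho_i\}\cup\{\max(b_i,\tau_{ij})-m_j:j\in\mathcal I_i\}\Big),$$

$$\ell_i=\min\Big(\{\rho_i\}\cup\{\tau_{ij}:j\in\mathcal I_i,\ y_j>0\}\Big).$$

The bid $b_i$ cancels from $\alpha_i$. In the spirit of Clarke's pivotal payment [17], $\alpha_i$ is the part of the unit cost of serving $i$ that the other bids leave uncovered. The scheme reimburses observable costs, charges $\alpha_i$ per unit, and levies a fine:

$$t_i=\kappa_iy_i+\delta_id_i+\sigma_iu_i-\alpha_i(y_i+d_i)-\Phi_i,$$

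$$\Phi_i=|m_i|y_i+\sum_{j\in\mathcal I_i}\omega_{ij}+m_i^+\Big(1+Y_i+\sum_{k\in\mathcal O_i}Y_k\Big)+(\ell_i-b_i)^+ .$$

Here $\omega_{ij}=(b_i-\tau_{ij})^+y_j-(b_i-\tau_{ij})z_{ij}\ge0$. Computing $t_i$ requires data only from peers within two hops of $i$.

**Proposition 6.** *In the volume model, on any network, the one-bid scheme has no deficit. Every PE allocation with $\mathbf y=\mathbf x$ is the outcome of a pure SE. At every pure NE, the outcome is PE, payments sum to zero, and the payoffs are the Lindahl payoffs.*

Together with Proposition 3, this shows that one is the smallest number of real messages per peer with which efficiency, participation and no deficit can be guaranteed on all networks when only the benefits are unknown.

## VI. Numerical Illustration

We use the costs of [1], namely $\kappa=0.3$, $\delta=0.0025$ and $\sigma=0.01$, for three completely connected peers with $f_i(c)=i\log(1+c)$. By (1), every peer consumes the total production $X$, where $6/(1+X)=0.325$. Hence $X\approx17.46$. Table II gives the values at every SE of the order scheme. The peers end up paying different prices, although the rule treats them alike.

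**Table II.** Equilibrium values under the order scheme.

| Peer | Price per unit downloaded | Payoff | Utility alone |
|---|---|---|---|
| 1 | 0.0517 | 1.970 | 0.504 |
| 2 | 0.1058 | 3.940 | 2.094 |
| 3 | 0.1600 | 5.910 | 4.208 |

## VII. Conclusion and Future Directions

The efficiency and core properties of the payment result in [1] do not require identical peers, a complete network, or an informed designer. For smooth concave utilities with separable upload costs, one rule secures them at every pure SE. Linear prices cannot do so, and in general neither messages nor a refinement of NE can be dispensed with.

Our guarantees concern pure strategies and unilateral deviations. They also presume that peers correctly anticipate their neighbors' behavior. We have not treated mixed equilibria, collusion within the scheme, or convergence of learning. Whether the budget can be balanced off the equilibrium path with only two peers also remains open.

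## Appendix: Proofs of Propositions

**Proof of Proposition 2.** Place the peers on an $n\times n$ board, and link two peers in both directions if they share a row or a column. Every peer has $\Delta=2n-2$ neighbors. Put

$$K=\kappa-\delta-\sigma,\qquad\lambda=\frac K{\Delta+1},\qquad F(c)=f(c)-(\delta+\sigma)c,\qquad c_0=\frac{\lambda}{2KN}.$$

Since $3\lambda\le K$ and $c_0<1$, we can choose an admissible $f$ with $F'(0)=2K$, $F'(c_0)=3\lambda$ and $F'(1)=2\lambda$. Let $X>1$ solve $F'(X)=\lambda$, and let $M=F(X)-\lambda X$. Then $M\ge\lambda$.

Under the uniform price $\sigma+\lambda$, the payoff of peer $i$ is

$$F(c_i)-\lambda c_i-\lambda(\Delta x_i-u_i)\le M.\tag{4}$$

These payoffs sum to $\Pi$. All of them equal $M$ exactly when all content is delivered to all neighbors and $(A+I)\mathbf x=X\mathbf 1$, where $A$ is the adjacency matrix. The eigenvalues of $A+I$ are $2n-1$, $n-1$ and $-1$. The PE allocation is therefore unique, with $x_i=X/(\Delta+1)$ and welfare $NM$.

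Consider the following continuation strategies under this price. Each peer shares all that it produces. It downloads $(X-x_i)^+$, or everything available if that is less, exhausting its sources in a fixed order. Such downloads are optimal by (4). Full sharing is optimal because $u_i$ is nondecreasing in $y_i$. With the PE production levels, each peer attains the bound $M$. This proves (i).

For (ii), let prices $\hat p_{ij}$ admit an SE with the PE outcome. Optimal downloading gives $\hat p_{ij}\le\sigma+\lambda$ on every link. Suppose that peer $j$ lowers $x_j$ and $y_j$ by a small $s>0$ and keeps its downloads. Its neighbors can then consume at most $X-s$, so they download everything available. The gain of $j$ is

$$s\Big[K-\lambda-\sum_{i\in\mathcal O_j}(\hat p_{ij}-\sigma)\Big]+o(s).$$

This cannot be positive, and $K-\lambda=\Delta\lambda$. Hence every price equals $\sigma+\lambda$.

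Now fix a peer $o$, and use the continuation strategies above with $o$ first in the order of each of its neighbors. Let $o$ produce $X$ and its neighbors produce nothing. Let each of the $(n-1)^2$ remaining peers produce $c_0/(\Delta-1)$. Peer $o$ and its neighbors obtain $M$ and cannot improve.

A remaining peer $i$ has two neighbors adjacent to $o$, and they never download from $i$. After any deviation by $i$, we thus have $u_i\le(\Delta-2)x_i$ and $d_i\le\bar d:=(\Delta-2)c_0/(\Delta-1)$. By (4), its payoff is at most

$$F(c_i)-3\lambda c_i+2\lambda d_i\le F(c_0)-3\lambda c_0+2\lambda\bar d .$$

The prescribed play attains this bound, so the profile is an SE. The bound is at most $F(c_0)\le2Kc_0=\lambda/N$. Welfare is therefore less than $(2n-1)M+\lambda\le2nM=(2/n)NM$. ∎

**Proof of Proposition 3.** Put $\tau=\delta+\sigma$ and $K=\kappa-\tau$, and fix $0<\eta<\min\{\tau,K/6\}$. Consider the allocation in which each peer $k\ge3$ produces and shares one unit and downloads nothing, while peers 1 and 2 produce nothing and download all $N-2$ units. Choose benefit functions whose slopes at these consumption levels are

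$$\mu_1=\kappa-\eta,\qquad\mu_2=\tau+2\eta,\qquad\mu_k=\tau-\eta\quad(k\ge3),$$

and which satisfy $f_i(c_i)\le(\mu_i+\eta)c_i$. This is possible if $f_i'$ falls steeply near zero and is nearly constant from there up to $c_i$.

Conditions (1) hold, so the allocation is PE. Any PE allocation has the same consumption levels, and (1) then forces $x_1=x_2=0$ and $d_k=0$ for $k\ge3$. Hence the PE allocation is unique. The same holds after exchanging $f_1$ and $f_2$. Since there are no messages, the payments are identical in the two cases.

Suppose that the participation constraints hold in both cases, so that all payoffs are nonnegative. For $k\ge3$ we have $v_k\le-K-2\sigma$, so $t_k\ge K+2\sigma$. In the first case $v_2\le(\sigma+3\eta)(N-2)$, so $t_2\ge-(\sigma+3\eta)(N-2)$. The second case gives the same bound on $t_1$. Thus $\sum_it_i\ge(N-2)(K-6\eta)>0$, which is a deficit. ∎

**Proof of Proposition 5.** Part (ii) is immediate from (2) and (3). Part (i) follows from (3) and, for the equilibrium claim when $N=2$, from (iv). We prove (iii) and (iv). Throughout, note that a peer's rebates depend only on the stage-two actions of other peers, so its own deviations do not affect them.

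*Step 1: Downloads.* In stage three, peer $i$ maximizes

$$g_i(x_i,\mathbf z_i)-\sum_{j\in\mathcal I_i}T_{ij}(z_{ij})\quad\text{over }\prod_{j\in\mathcal I_i}[0,y_j],\tag{5}$$

because the rest of its payoff does not involve $\mathbf z_i$. The objective is strictly concave, so the solution is unique. It depends only on $x_i$, the orders of $i$, and the sharing levels and asks that $i$ faces.

Fix a link $(i,j)$ and all these data except $y_j$ and $a_{ij}$. For $w\ge0$, let $V_i(w)$ be the maximum of $g_i(x_i,\mathbf z_i)-\sum_{k\ne j}T_{ik}(z_{ik})$ subject to $z_{ij}=w$ and $z_{ik}\in[0,y_k]$ for $k\ne j$. The function $V_i$ is concave. The maximizer is unique, and hence continuous in $w$. By the envelope theorem, $V_i$ is continuously differentiable on $[0,\infty)$, and $V_i'(w)$ equals $\partial g_i/\partial z_{ij}$ at the maximizer.

The download $z_{ij}$ maximizes $V_i-T_{ij}$ on $[0,y_j]$. Define

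$$\varphi_i(w)=V_i'(w)-2\varepsilon(w-q_{ij}),$$

which is continuous and strictly decreasing. For any $w\in[0,y_j]$, peer $j$ induces exactly the download $w$ by asking $\varphi_i(w)$. It can do this for all its customers independently.

*Step 2: Orders and bids at an SE.* Fix an SE and its outcome, and let $p_{ij}=\partial g_i/\partial z_{ij}$ there. Peer $i$ could choose any feasible download vector $\mathbf z'$, order exactly $\mathbf z'$, and set its bids equal to the equilibrium asks. It would then be charged $\sum_ja_{ij}z'_j$. By Step 1, its uploads and revenue would not change.

Since $P_{ij}\ge a_{ij}z_{ij}$ always holds, optimality requires

$$q_{ij}=z_{ij},\qquad(a_{ij}-b_{ij})z_{ij}=0,$$

and that $\mathbf z_i$ maximize $g_i(x_i,\mathbf z')-\sum_ja_{ij}z'_j$ over the feasible downloads. Consequently,

$$z_{ij}>0\ \Rightarrow\ p_{ij}\ge a_{ij}=b_{ij},\qquad p_{ij}>a_{ij}\ \Rightarrow\ z_{ij}=y_j.\tag{6}$$

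Moreover, $r_{ij}=z_{ij}$, $P_{ij}=R_{ij}=b_{ij}z_{ij}$, and $\varphi_i(z_{ij})=p_{ij}$.

*Step 3: Every SE outcome is PE.* Fix a peer $j$ and a target $(x',y',\mathbf w)$ with $0\le y'\le x'$ and $0\le w_i\le y'$. For $s\in(0,1]$, put

$$(x(s),y(s),\mathbf w(s))=(1-s)(x_j,y_j,\mathbf z^j)+s(x',y',\mathbf w).$$

Let $j$ produce $x(s)$, share $y(s)$, and ask $\varphi_i(w_i(s))$ of each customer $i$, while keeping its own bids, orders and downloads. By Step 1, its uploads become $\mathbf w(s)$.

The available order of customer $i$ becomes $r_i(s)=\min\{z_{ij},y(s)\}$. Since $z_{ij}\le y_j$, we have $0\le z_{ij}-r_i(s)\le|y(s)-y_j|=O(s)$. The quadratic terms in $R_{ij}$ are therefore $O(s^2)$. Also, $\varphi_i(w_i(s))=p_{ij}+o(1)$ as $s\to0$. Thus $R_{ij}$ changes by

$$b_{ij}\big(r_i(s)-z_{ij}\big)+p_{ij}\big(w_i(s)-r_i(s)\big)+o(s).$$

Adding the change in $v_j$, we find that the gain of peer $j$ is

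$$sD_j(x',\mathbf w)+\sum_{i\in\mathcal O_j}(p_{ij}-b_{ij})\big(z_{ij}-r_i(s)\big)+o(s).\tag{7}$$

Every term of the sum is nonnegative by (6), because $z_{ij}>r_i(s)$ implies $z_{ij}>0$. The gain cannot be positive, so $D_j(x',\mathbf w)\le0$. Taking $y'=x'$ covers all of $\mathcal K_j$. By Proposition 1, the outcome is PE.

*Step 4: Payments are made at Lindahl prices.* Suppose that $z_{ij}>0$ and $p_{ij}>b_{ij}$ on some link. By (6), $z_{ij}=y_j$. Use the target $(0,0,\mathbf 0)$ in Step 3, so that $z_{ij}-r_i(s)=sz_{ij}$. We have

$$D_j(0,\mathbf 0)=-D_j(2x_j,2\mathbf z^j)\ge0.$$

The gain (7) is then at least $s(p_{ij}-b_{ij})z_{ij}+o(s)$, which is positive for small $s$. This contradiction and (6) give $b_{ij}z_{ij}=p_{ij}z_{ij}$ on every link. Step 2 and Proposition 1 now yield (iv).

*Step 5: Every PE allocation is an SE outcome.* Fix a PE allocation with Lindahl prices $p_{ij}$. Let the peers produce and share accordingly and announce $a_{ij}=b_{ij}=p_{ij}$ and $q_{ij}=z_{ij}$. At every stage-three information set, let them solve (5). On the path, the gradient of (5) vanishes at $\mathbf z_i$. The given allocation therefore results, with payoffs $\pi_j$.

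Let peer $j$ deviate arbitrarily, producing $x'$, sharing $y'$ and downloading $\mathbf z'$. Let $w_i$ be the resulting download of customer $i$, let $T$ be the new tariff on that link, and let $r=\min\{z_{ij},y'\}$.

The function $V_i$ is unaffected by the deviation, and $V_i'(z_{ij})=p_{ij}$. By concavity, $r$ maximizes $V_i(w)-p_{ij}w$ on $[0,y']$. Since $i$ chose $w_i$ when $r$ was available,

$$T(w_i)-T(r)\le V_i(w_i)-V_i(r)\le p_{ij}(w_i-r).$$

By (2), the revenue from $i$ is at most $p_{ij}w_i$. Peer $j$ is charged at least $\sum_kp_{jk}z'_k$, and its rebates are zero. Its payoff is thus at most $\Lambda_j(x',\mathbf z',\mathbf w)$, which is at most $\pi_j$ by Proposition 1.

It remains to show that $j$ has an optimal continuation after any off-path production level $x'$. Its problem splits into a download part and an upload part. In the download part, it is optimal to match the asks and to order and download a feasible $\mathbf z'$ that maximizes $g_j(x',\mathbf z')-\sum_kp_{jk}z'_k$.

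In the upload part, an ask above $\varphi_i(0)$ induces the download $0$. Lowering it to $\varphi_i(0)$ preserves that download and does not reduce revenue. An ask below $\varphi_i(x')$ induces the download $y'\ge r$. Raising it to $\varphi_i(x')$ again preserves the download and does not reduce revenue. We may therefore restrict attention to $y'\in[0,x']$ and $a_{ij}\in[\varphi_i(x'),\varphi_i(0)]$. The payoff is continuous on this compact set, so a maximizer exists. Prescribing such maximizers completes the SE. ∎

**Proof of Proposition 6.** *Budget.* Substituting the definitions gives

$$\sum_it_i=-\sum_jm_jy_j+\sum_{(i,j)\in\mathcal L}\omega_{ij}+\sum_i(b_i-\alpha_i)(y_i+d_i)-\sum_i\Phi_i .$$

The first two terms of the fines cover the first two sums. We also have $b_i-\alpha_i\le m_i^++\sum_{j\in\mathcal I_i}m_j^+$ and $0\le y_i+d_i\le Y_i$, so the third terms of the fines cover the third sum. Hence there is no deficit.

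*Best responses.* The payoff of peer $i$ equals

$$f_i(c_i)-\alpha_ic_i-(\kappa_i-\alpha_i)(x_i-y_i)-\Phi_i.\tag{8}$$

The numbers $\alpha_i\le\rho_i\le\kappa_i$ do not depend on the actions of $i$, so (8) is at most $f_i^*(\alpha_i)$.

Given the others' stage-two actions, $i$ can reach any consumption $c>0$ with $x_i=y_i$ and $\Phi_i=0$, as follows. It downloads from the sources with $y_j>0$ and $\tau_{ij}<\rho_i$, in increasing order of $\tau_{ij}$. If it reaches $c$, it stops, produces nothing, and bids the $\tau_{ij}$ of the last source used. Otherwise it produces and shares the rest and bids $\rho_i$. At any NE, therefore, $\Phi_i=0$, $c_i$ maximizes $f_i(c)-\alpha_ic$, and the payoff is $f_i^*(\alpha_i)$.

*Zero fines imply $\alpha_i=b_i$.* If all fines vanish, then $m_j\le0$ for all $j$, which gives $\alpha_i\ge b_i$. In addition $b_i\ge\ell_i$. So either $b_i\ge\rho_i$, or $b_i\ge\tau_{ij}$ for a source $j$ with $y_j>0$ and hence $m_j=0$. In both cases $\alpha_i\le b_i$.

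*Efficiency.* At an NE, $b_i=\alpha_i\le\kappa_i<f_i'(0)$, so $f_i'(c_i)=b_i$. Any feasible allocation, with production $x'_j$, transfers $z'_{ij}$ and consumption $c'_i$, has welfare

$$\begin{aligned}&\sum_i[f_i(c'_i)-b_ic'_i]+\sum_j(b_j-\kappa_j)x'_j+\sum_{(i,j)\in\mathcal L}(b_i-\tau_{ij})z'_{ij}\\&\qquad\le\sum_if_i^*(b_i)+\sum_jm_jx'_j\le\sum_if_i^*(b_i).\end{aligned}$$

At the NE, it follows that $v(\mathcal N)\le\sum_if_i^*(b_i)=\Pi+\sum_it_i\le\Pi$. So the outcome is PE and payments sum to zero. The payoffs are $f_i^*(\mu_i)=\pi_i$.

*Existence.* Take a PE allocation with $\mathbf y=\mathbf x$, and set $b_i=\mu_i$. By (1), the first three terms of each fine vanish. Since $\mu_i\le\kappa_i<f_i'(0)$, we have $c_i>0$. Hence either $x_i>0$ and $b_i=\rho_i$, or some $z_{ij}>0$ and $b_i\ge\tau_{ij}$. The fourth term thus vanishes too. Then $\alpha_i=\mu_i$, and each peer attains the upper bound $f_i^*(\alpha_i)$ on (8).

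The payoff (8) does not depend on the others' production or downloads. It is continuous in the peer's own actions and, for fixed $x_i$, tends uniformly to $-\infty$ as $|b_i|\to\infty$. Optimal continuations therefore exist at all other information sets, and prescribing them gives an SE. ∎
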